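# Optimal Scaling of Payments in Crowdsourcing with CapBoost

Claude

*Autonomous unpublished manuscript*

## Abstract

A requester who cannot fine workers can still scale their payments by a reputation. Two quantities measure such a scheme: the *loss* that a strategic worker can inflict, and the *shortfall* in the scale granted to a good worker. The PropeRBoost mechanism of Radanovic and Faltings keeps both finite. Its shortfall bound, however, grows like $\Delta^{-4}$ when good workers exceed the acceptable proficiency by a small margin $\Delta$, and this margin must be fixed in advance.

We determine the optimal trade-off between the two quantities over all mechanisms. For a known margin, we give the least shortfall in closed form, with a relative error that vanishes with the margin. For unknown margins, we characterize the achievable shortfall profiles, up to a universal constant factor in the loss. One mechanism, CapBoost, attains both optima.

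## Introduction

Crowd work is usually rewarded with nonnegative payments, so a worker who answers at random still earns something. When workers return many times, the requester can multiply each payment by a scale $\sigma_t\in[0,1]$ that reflects past performance. A cautious rule underpays good workers for a long time, while a generous one lets a worker earn a high scale and then abuse it.

Radanovic and Faltings (2016) prove two main guarantees for their rule, PropeRBoost. Let $p_l$ be the acceptable proficiency and $p_u>p_l$ the proficiency of good work. Their Theorem 1 bounds the loss $\mathbb E\sum_t\sigma_t(p_l-p_t)$ by $\rho_0/(A\eta)$ for every strategy, where $\rho_0$ is the initial reputation, $\eta$ is a learning rate and $A$ is a constant of the model. Their Theorem 2 bounds the shortfall $\mathbb E\sum_t(1-\sigma_t)$ at a constant proficiency above $p_u$ by
$$\frac2h\ln\frac{\rho_0+1}{\rho_0}+\frac{1}{e^{h^2/4}-1},$$
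where $h$ is the expected growth of the log-reputation. For small $\Delta=p_u-p_l$ and proficiency near $p_u$, we have $h\le A^2\Delta^2$, so this bound has order at least $\Delta^{-4}$. They give no lower bound.

The closest earlier mechanism is the influence limiter for recommender systems (Resnick and Sami 2007). In that setting, a logarithmic cost to honest raters is known to be necessary (Resnick and Sami 2008). In online learning, the loss and the shortfall correspond to the regrets against two experts. Their trade-off has been studied when both are worst-case quantities (Even-Dar et al. 2008; Kapralov and Panigrahy 2011; Koolen 2013; Sani, Neu, and Lazaric 2014; Zhang and Ramdas 2026). Second-order and parameter-free algorithms adapt to stochastic data (Koolen, Grünwald, and van Erven 2016; Cutkosky and Orabona 2018). They suggest a shortfall of order $\Delta^{-2}$ up to logarithms, but do not identify the optimum.

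Sharp results are known for the expected duration of sequential tests (Farrell 1964; Robbins and Siegmund 1974; Pollak 1978; Agrawal, Ram, and Ramdas 2026; Orabona 2026). Our problem is different, because a mechanism that tests a worker and then trusts her forever has infinite loss. Finally, Anderson and Smith (2013) and Kolb and Madsen (2023) solve related continuous-time Bayesian games, in which an informed player balances exploiting trust against being detected.

**Contribution:** Let $D$ be the relative entropy per task between proficiencies $p_l+\Delta$ and $p_l$, and let $I$ be the Fisher information at $p_l$. For a known margin and a loss of at most $\epsilon$, we show that the least shortfall is $\big(U(\epsilon I\Delta)+O(\Delta/(1-p_l))\big)/D$, where
$$U(y)=\begin{cases}\ln\frac1y+\frac y2-\frac14,&0<y\le1,\\[2pt] \frac14e^{-2(y-1)},&y\ge1\end{cases}\tag{1}$$
(Theorem 3). For unknown margins, we express the least loss compatible with a profile of shortfalls as a packing sum, up to a universal factor (Theorem 4). It follows that every mechanism is matched by an instance of CapBoost, within $O(1/D)$, at all proficiencies simultaneously. It also follows that the shortfall $\big(\ln\frac1\Delta+c\ln\ln\frac1\Delta\big)/D$ is achievable for all small $\Delta$ if and only if $c>3/2$.

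The ingredients of the mechanism are known. The cap on the scale comes from the influence limiter, and the choice of learning rate from Kelly (1956). Mixtures over rates appear in (Robbins 1970; Koolen and van Erven 2015). To our knowledge, the two optimality theorems are new.

## Preliminaries

We use the model of Radanovic and Faltings (2016), with one evaluated task per round. In round $t$ the mechanism publishes $\sigma_t$, and the worker then chooses a proficiency $p_t\in[0,1]$, possibly as a function of the entire past. A fresh task has a binary answer $\theta$ with a known prior. The worker's report $X$ is correct with probability $p_t$, and an estimate $\hat\theta$ is correct with a known probability $q>1/2$. The two errors are independent of each other and of $\theta$. The mechanism observes $Z_t=(X,\hat\theta)$.

A *mechanism* is any rule that computes $\sigma_t$ from $Z_1,\dots,Z_{t-1}$ and a random seed. Fix $p_l\in[1/2,1)$ and put $b=1-p_l$. We call $\Delta_t=p_t-p_l$ the worker's *margin*. Every margin in $[-b,b]$ is feasible.

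The letter $C$ and the symbols $O(\cdot)$ and $\asymp$ refer to universal constants, which depend on no parameter of the model.

### Score Function

Let $P_\Delta$ be the law of $Z$ at margin $\Delta$, and let $\mathbb E_\Delta$ denote expectation for a worker who always uses this margin. The law is affine in $\Delta$:
$$P_\Delta=(1+\Delta s)P_0,\qquad s(Z)=\frac{\Pr_0(X=\theta\mid Z)-p_l}{p_l(1-p_l)}.$$
We use $s_t=s(Z_t)$ as the score, and put $I=\mathbb E_0s^2>0$. Then
$$\mathbb E_\Delta s=I\Delta,\qquad |s|\le1/b.$$
For a uniform prior, $s$ is a positive multiple of the PropeRBoost score. Our proofs apply to any finite signal whose law is a nonconstant affine function of the proficiency.

### Information Measures

Let $K(\Delta,\eta)$ be the relative entropy of $P_\Delta$ with respect to $P_\eta$. Define
$$D(\Delta)=K(\Delta,0),\qquad G(\Delta,\eta)=\mathbb E_\Delta\ln(1+\eta s)=D(\Delta)-K(\Delta,\eta),$$
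$$H(\Delta,\eta)=\sum_Z\Big(\sqrt{P_\Delta(Z)}-\sqrt{P_\eta(Z)}\Big)^2.$$
When $\Delta\in(0,b]$ is clear from the context, we write $D=D(\Delta)$ and $v=I\Delta^2\le1$.

**Lemma 1.** *Let $0\le\eta\le\Delta\le b$ and $\Delta>0$.*

(a) *$v/3\le D\le v$.*

(b) *$G(\Delta,\cdot)$ is nondecreasing on $[0,\Delta]$, and $I\Delta\eta/3\le D\eta/\Delta\le G(\Delta,\eta)\le I\Delta\eta$.*

(c) *If $f$ is nonincreasing, then $\mathbb E_xf(s)$ is nonincreasing in the margin $x$.*

(d) *$H(\Delta,\eta)\le K(\Delta,\eta)\le6H(\Delta,\eta)$ and $H(\Delta,0)\ge v/6$. For any margins $x_1\le x_2\le x_3$, we have $H(x_3,x_1)\ge H(x_3,x_2)+H(x_2,x_1)$.*

(e) *If $0\le a\le b/2$, then $K(\Delta,-a)\le D+I\Delta a+2Ia^2$.*

*Proof.* (a) With $z=\Delta s\in[-1,1]$, we have $D=\mathbb E_0[(1+z)\ln(1+z)-z]$. The integrand lies between $z^2/3$ and $z^2$.

(b) The function is concave, vanishes at $0$ and is maximal at $\Delta$. Together with (a), this gives the monotonicity and the lower bounds. The upper bound follows from $\ln(1+x)\le x$.

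(c) The slope in $x$ is $\mathbb E_0[s(f(s)-f(0))]\le0$.

(d) The inequalities $H\le K\le\chi^2=\sum(P_\Delta-P_\eta)^2/P_\eta$ are standard. Since $P_\Delta\le2P_\eta$, we have $\chi^2\le(1+\sqrt2)^2H\le6H$. For $\eta=0$ we have $\chi^2=v$. The last claim holds because each $\sqrt{P_x(Z)}$ is monotone in $x$.

(e) Use $-\ln(1-as)\le as+a^2s^2$, which holds for $|as|\le1/2$, and $\mathbb E_\Delta s^2\le2I$. □

### Loss and Shortfall

The *loss* of a mechanism is the supremum of $-\mathbb E\sum_{t\le T}\sigma_t\Delta_t$ over all horizons $T$ and all strategies. Its *shortfall* at margin $\Delta$ is
$$S(\Delta)=\mathbb E_\Delta\sum_{t\ge1}(1-\sigma_t).$$
Let $\bar S(\Delta)\ge S(\Delta)$ be the supremum of the expected sum over all adaptive strategies with $\Delta_t\ge\Delta$ in every round. We prove upper bounds for $\bar S$ and lower bounds for $S$.

## CapBoost

The reputation of a worker is a finite measure $\rho_t$ on learning rates in $(0,b]$. Its total mass $r_t$, capped at one, is the scale.

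**Algorithm 1: CapBoost**

> **Data:** initial reputation $\rho_1$.
>
> For $t=1,2,\dots$:
> 1. Set $r_t=\rho_t((0,b])$ and publish $\sigma_t=\min(1,r_t)$.
> 2. Observe $Z_t$, and pay $\sigma_t$ times the base payment.
> 3. Set $\rho_{t+1}(dx)=\Big(1+\dfrac{x\,s_t}{\max(1,r_t)}\Big)\rho_t(dx)$.

The reputation stays nonnegative because $|xs_t|\le1$. With a single rate $x$, the update is $r_{t+1}=r_t+x\sigma_ts_t$, which is the influence limiter's rule applied to the score $xs_t$. The first three properties below correspond to those of PropeRBoost, and the last two establish optimality.

### Property 1: Bounded Loss

**Theorem 1.** *The loss of CapBoost is at most $\frac1I\int\rho_1(dx)/x$.*

*Proof.* Assume the integral is finite, and let $W_t=\int\rho_t(dx)/x\ge0$. The update gives $W_{t+1}-W_t=\sigma_ts_t$. Therefore $I\,\mathbb E\sum_{t\le T}\sigma_t\Delta_t=\mathbb E\sum_{t\le T}\sigma_ts_t\ge-W_1$. □

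### Property 2: Small Shortfall for Good Workers

A good worker needs only some initial mass at rates equal to or slightly below her margin.

**Theorem 2.** *For all $0<\eta\le\Delta\le b$, CapBoost satisfies*
$$\bar S(\Delta)\le\frac{1}{G(\Delta,\eta)}\ln\Big(1+\frac3{\rho_1([\eta,\Delta])}\Big).$$

*Proof.* Let $y_t=\rho_t([\eta,\Delta])$, and assume $y_1>0$. Then $y_{t+1}=y_t(1+\kappa_ts_t)$, where $\kappa_t$ is the $\rho_t$-average rate on $[\eta,\Delta]$ divided by $\max(1,r_t)$. Thus $0<\kappa_t\le\Delta$, and $\kappa_t\ge\eta$ when $r_t\le1$. Since $\Delta_t\ge\kappa_t$, the mass $y_t$ stays positive almost surely.

For $\Phi(y)=\ln(1+3/y)$ we have
$$\Phi(y_{t+1})-\Phi(y_t)=\ln\Big(1+\frac{y_t\kappa_t}{3+y_t}s_t\Big)-\ln(1+\kappa_ts_t).$$
This is nonincreasing in $s_t$. By Lemma 1(c), its conditional mean is at most
$$G\Big(\Delta,\frac{y_t\kappa_t}{3+y_t}\Big)-G(\Delta,\kappa_t),$$
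which is nonpositive by Lemma 1(b).

If $r_t\le1$, then $y_t\le\sigma_t$, and the first term is at most $I\Delta\kappa_ty_t/3\le\sigma_tG(\Delta,\kappa_t)$. So in every round the conditional mean is at most $-(1-\sigma_t)G(\Delta,\eta)$. Sum over $t$ and use $\Phi\ge0$. □

For example, $\rho_1(dx)=\epsilon I\,dx/\ln^2(eb/x)$ gives a loss of at most $\epsilon$. Taking $\eta=\Delta/2$, we obtain, for every margin at once,
$$\bar S(\Delta)\le\frac2D\ln\Big(1+\frac{6\ln^2(2eb/\Delta)}{\epsilon I\Delta}\Big).$$
No threshold $p_u$ is needed.

### Property 3: Finite Payments for Low Quality Work

If the loss is at most $\epsilon$, a worker whose margin never exceeds $-a<0$ receives an expected total scale of at most $\epsilon/a$. To cover workers who are poor only on average, one can add the following safeguard.

Fix $\zeta\in(0,1)$. *Suspend* round $t+1$ if
$$s_1+\dots+s_t\le-\tfrac1b\sqrt{2t\ln(t(t+1)/\zeta)}.$$
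In a suspended round the scale is $0$ and the reputation is unchanged, but the score is still recorded.

**Proposition 1.** *The safeguard preserves Theorem 1 and adds at most $\zeta$ to each upper bound on $\bar S$ in this paper. Almost surely on the event $\limsup_T\frac1T\sum_{t\le T}\Delta_t<0$, only finitely many rounds are paid.*

*Proof.* All our upper bounds come from potentials that depend only on the reputation, and these do not move in suspended rounds. If all margins are nonnegative, the Azuma–Hoeffding inequality shows that round $t+1$ is suspended with probability at most $\zeta/(t(t+1))$. These bounds sum to $\zeta$.

For any strategy, $\frac1T\sum_{t\le T}(s_t-I\Delta_t)\to0$ almost surely. On the stated event, the sum of the scores is therefore eventually below a negative multiple of $T$, and all late rounds are suspended. □

### Property 4: Optimality for a Known Margin

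Our lower bounds compare an honest worker of margin $\Delta$ with a spammer $Q$. The spammer plays margins $-a_t\le0$ that depend only on the scales published so far. Each $a_t$ is a function of the history, so it is also defined when the worker is honest. Put
$$M_t=\prod_{u\le t}\frac{1-a_us_u}{1+\Delta s_u}.$$
If $Y\ge0$ is determined by the history up to a bounded stopping time $\tau$, a change of measure gives
$$\mathbb E_\Delta[M_\tau Y]\le\mathbb E_QY.\tag{2}$$
By Lemma 1(d), $H(\Delta,-a_t)\ge v/6$. Hence
$$\mathbb E_\Delta\big[\sqrt{M_t}\mid\text{past}\big]\le(1-v/12)\sqrt{M_{t-1}}.\tag{3}$$

We first prove a coarse one-round inequality, which is also needed in the next subsection.

**Lemma 2.** *Let $\sigma\in[0,1]$, $\eta\in[\Delta/4,\Delta/2]$ and $a=\eta\sigma$. For $\lambda>0$, put $\lambda'=\lambda(1-as)/(1+\Delta s)$. Then*
$$\ln(1+\lambda)-\mathbb E_\Delta\ln(1+\lambda')\le D(1-\sigma)+256\lambda Ia^2.$$
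*Consequently, every mechanism with loss at most $\epsilon$ has $D\,S(\Delta)\ge\ln\frac1{\epsilon I\Delta}-6$.*

*Proof.* By concavity of the logarithm, the left side is at most $\frac\lambda{1+\lambda}K(\Delta,-a)$. Lemma 1(a,e) gives $K(\Delta,-a)\le D+v\sigma\le D(1+3\sigma)$. Moreover,
$$\frac{\lambda(1+3\sigma)}{1+\lambda}-(1-\sigma)=\frac{(4\lambda+1)\sigma-1}{1+\lambda}\le16\lambda\sigma^2.$$
Indeed, if the last numerator is positive, it is at most $4\lambda\sigma\le4\lambda(4\lambda+1)\sigma^2$. The first claim follows from $D\sigma^2\le16Ia^2$.

Now let $a_t=\Delta\sigma_t/2$, and sum the inequality along the process $\lambda M_t$. By (3) and $\ln(1+x)\le\sqrt x$, the terminal term tends to zero. By (2) and the loss bound,
$$\ln(1+\lambda)\le D\,S(\Delta)+128\lambda\epsilon I\Delta.$$
Take $\lambda=1/(128\epsilon I\Delta)$. □

The next theorem solves the setting of Radanovic and Faltings, in which $\Delta=p_u-p_l$ is given.

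**Theorem 3.** *Let $\epsilon>0$ and $\Delta\in(0,b]$. Put $y=\epsilon I\Delta$ and $\delta=\Delta\max|s|\le\Delta/b$, and let $U$ be as in (1).*

(i) *CapBoost started from mass $y$ at the rate $\Delta$ has loss at most $\epsilon$, and $D\,\bar S(\Delta)\le U(y)+C\delta$.*

(ii) *Every mechanism with loss at most $\epsilon$ has $D\,S(\Delta)\ge U(y)-C\delta$.*

*Proof.* The loss bound in (i) is Theorem 1. The function $U(y)$ is within $1/4$ of $\max(0,\ln(1/y))$. So for $\delta>1/4$, the remaining claims follow from Theorem 2 with $\eta=\Delta$ and from Lemma 2.

Assume $\delta\le1/4$, and write $z=\Delta s$. Then
$$\mathbb E_\Delta z=v,\quad\mathbb E_\Delta z^2=v+O(\delta v),\quad\mathbb E_\Delta|z|^3=O(\delta v),\quad D=v/2+O(\delta v).$$

*Part (i).* One round moves the mass $r$ to $r'=r+\sigma z$, where $\sigma=\min(1,r)$. The function $U$ is three times continuously differentiable, and
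$$\sigma U'(r)+\tfrac12\sigma^2U''(r)=-\tfrac12(1-\sigma).$$
We claim that, for a universal $C_1$,
$$\mathbb E_\Delta U(r')-U(r)\le-D(1-\sigma)+C_1\delta v\frac{\sigma}{(1+r)^2}.\tag{4}$$
For $r\le1/2$, the left side equals $-D+rv/2=-D(1-r)+O(\delta vr)$. For $r>1/2$, apply Taylor's theorem and the identity above, noting that $U''$ and $U'''$ are $O((1+r)^{-2})$ on $[r-\frac14,r+\frac14]$.

To absorb the error term, let $V(r)=1/(1+r)$ and $u=\sigma/(1+r)\le1/2$. Then
$$\frac{\mathbb E_\Delta V(r')}{V(r)}=\mathbb E_0\frac{1+z}{1+uz}=1-u(1-u)\,\mathbb E_0\frac{z^2}{1+uz}\le1-\frac{uv}3.$$
Combined with (4), this shows that $U+3C_1\delta V$ has expected change at most $-D(1-\sigma)$. This function is decreasing, so by Lemma 1(c) the same holds at every margin above $\Delta$. It is also nonnegative, and summing over rounds proves (i).

*Part (ii).* Let the spammer play $a_t=\alpha_t\Delta$, where
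$$\alpha_t=\frac{\sigma_t}{2-\sigma_t}.$$
We use the potential
$$\Psi(\lambda)=\min_{r>0}\Big(U(r)+\frac{\lambda r}2\Big)=\begin{cases}\frac\lambda4(3-\ln\lambda),&0<\lambda\le1,\\[2pt]\ln\frac{1+\lambda}2+\frac34,&\lambda\ge1.\end{cases}$$
It is three times continuously differentiable. The function $g(\lambda)=-\lambda^2\Psi''(\lambda)$ equals $\lambda/4$ for $\lambda\le1$, and $\lambda^2/(1+\lambda)^2$ for $\lambda\ge1$.

We first show that, for every $\sigma\in[0,1]$ and $\alpha=\sigma/(2-\sigma)$,
$$(1+\alpha)^2g(\lambda)\le1-\sigma+\lambda\alpha\sigma.\tag{5}$$
Since $\sigma=2\alpha/(1+\alpha)$, this says that
$$f(\alpha)=1-\alpha+2\lambda\alpha^2-(1+\alpha)^3g(\lambda)\ge0\quad\text{on }[0,1].$$
For $\lambda\ge1$ we have $f(1/\lambda)=f'(1/\lambda)=0$, and $f''\ge4\lambda-12g(\lambda)\ge\lambda$, so $f\ge0$. For $\lambda\le1$, the expression is affine in $\lambda$ and is nonnegative at $\lambda=0$ and $\lambda=1$. This proves (5).

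Next, let $\lambda'=\lambda(1-\alpha z)/(1+z)\in[3\lambda/5,5\lambda/3]$ and $\omega(\lambda)=\min(\lambda,1/\lambda)$. We claim that
$$\Psi(\lambda)-\mathbb E_\Delta\Psi(\lambda')=D(1+\alpha)^2g(\lambda)+O\big(\delta v(\omega(\lambda)+\lambda\alpha^2)\big).\tag{6}$$

For $\lambda\le2$, write $\lambda'=\lambda-\lambda(1+\alpha)\xi$ with $\xi=z/(1+z)$. Under $P_\Delta$, the variable $\xi$ has mean $0$, second moment $v+O(\delta v)$ and third absolute moment $O(\delta v)$. Both $x^2\Psi''(x)$ and $x^3\Psi'''(x)$ are $O(x)$, so Taylor's theorem gives (6).

For $\lambda>2$, we have $\lambda'>1$ and
$$\frac{1+\lambda'}{1+\lambda}=\frac{1+\beta z}{1+z},\qquad\beta=\frac{1-\lambda\alpha}{1+\lambda}\in[-1,1].$$
The left side of (6) is then
$$D-\mathbb E_\Delta\ln(1+\beta z)=D(1-\beta)^2+O(\delta v|\beta|).$$
Here $(1-\beta)^2=(1+\alpha)^2g(\lambda)$ and $|\beta|\le1/\lambda+\alpha\le2/\lambda+\lambda\alpha^2$. This proves (6).

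From (5), (6) and $\alpha\le\sigma$ we obtain
$$\Psi(\lambda)-\mathbb E_\Delta\Psi(\lambda')\le D(1-\sigma)+(1+C\delta)\frac v2\lambda\alpha\sigma+C\delta v\,\omega(\lambda).\tag{7}$$
Set $\lambda_0=-2U'(y)$, so that $\Psi(\lambda_0)=U(y)+\lambda_0y/2$ and $\lambda_0y\le2$. We sum (7) along $\Lambda_t=\lambda_0M_t$, using three estimates.

- By (2) and the loss bound, $\mathbb E_\Delta\sum_tv\Lambda_{t-1}\alpha_t\sigma_t\le\lambda_0I\Delta\,\mathbb E_Q\sum_ta_t\sigma_t\le\lambda_0y$.
- By (3) and concavity, $\sqrt{\Lambda_t}/(1+\sqrt{\Lambda_t})$ decreases in conditional mean by at least $\frac v{12}\sqrt{\Lambda_t}/(1+\sqrt{\Lambda_t})^2\ge v\,\omega(\Lambda_t)/48$ in the next round. Hence $v\,\mathbb E_\Delta\sum_t\omega(\Lambda_t)\le48$.
- Since $0\le\Psi(\lambda)\le C\sqrt\lambda$, (3) gives $\mathbb E_\Delta\Psi(\Lambda_T)\to0$.

Therefore $\Psi(\lambda_0)\le D\,S(\Delta)+\lambda_0y/2+O(\delta)$, which is (ii). □

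The error term does not depend on $\epsilon$. For $\delta\le1/4$, a single memoryless strategy certifies the lower bound against all mechanisms: on seeing the scale $\sigma$, work at proficiency $p_l-\Delta\sigma/(2-\sigma)$.

### Property 5: Optimality for All Margins at Once

A requester may wish to promise a different shortfall at each proficiency. A *target* is a finite-valued function $R$ on an arbitrary subset of $(0,b]$ such that
$$\ell(\Delta):=D(\Delta)R(\Delta)\ge1.$$
We assume no regularity of $R$. To each margin in its domain, attach a closed interval and a weight:
$$J(\Delta)=\Big\{\eta\in[\Delta/2,\Delta]:K(\Delta,\eta)\le\frac1{2R(\Delta)}\Big\},\qquad w(\Delta)=\frac{e^{-\ell(\Delta)}}{I\Delta}.$$
A *packing* is a finite set of margins whose intervals are pairwise disjoint. Let $\Pi(R)$ be the supremum of the total weight of a packing.

**Theorem 4.** *Let $R$ be a target.*

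(i) *If $\Pi(R)<\infty$, then some instance of CapBoost has $\bar S\le R$ and loss at most $26\,\Pi(R)$.*

(ii) *Every mechanism with $S\le R$ has loss at least $\Pi(R)/C$.*

*Proof of (i).* Let $F(x)$ be the supremum of the weights of packings contained in $(0,x)$. This function is nondecreasing and left-continuous. Hence there is a measure $\mu$ on $[0,b]$, of total mass $\Pi(R)$, with $\mu([0,x))=F(x)$.

Write $J(\Delta)=[\eta,\Delta]$. The margin $\Delta$ can be added to any packing contained in $(0,\eta)$, so $\mu(J(\Delta))\ge w(\Delta)$.

Take $\rho_1(dx)=26Ix\,\mu(dx)$ on $(0,b]$. Theorem 1 gives the loss bound. We have $\rho_1(J(\Delta))\ge13e^{-\ell}$ and $G(\Delta,\eta)\ge(\ell-\frac12)/R$. Since $\ln(1+\frac3{13}e^\ell)\le\ell-\frac12$ for $\ell\ge1$, Theorem 2 gives $\bar S(\Delta)\le R(\Delta)$. □

For the converse, Lemma 2 shows that the loss is at least a constant times each single weight. We must find one spammer who collects the *sum* of the weights. She separates margins of different sizes by attacking at different times. Margins of similar size are separated in the analysis by their posterior probabilities, an idea familiar from Fano-type bounds for sequential tests (e.g., Orabona 2026).

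*Proof of (ii).* Let $\epsilon>0$ bound the loss. Fix a packing $\{\Delta_i\}$, and write $\ell_i=\ell(\Delta_i)$. We show that its weight is $O(\epsilon)$.

*Step 1: Blocks.* For $k\in\mathbb Z$, let block $k$ consist of the margins with $2^{-k-1}<\epsilon I\Delta_i\le2^{-k}$. Its members satisfy
$$w(\Delta_i)\le\epsilon2^{k+1}e^{-\ell_i}.\tag{8}$$
For a nonempty block, let $x_k$ be its largest margin and put $v_k=Ix_k^2\le1$.

If $\Delta_{i'}<\Delta_i$ lie in block $k$, then $\Delta_{i'}>\Delta_i/2$ and $\Delta_{i'}\notin J(\Delta_i)$. Lemma 1 gives
$$H(\Delta_i,\Delta_{i'})\ge\frac{D(\Delta_i)}{12\ell_i}\ge\frac{v_k}{144\ell_i}.\tag{9}$$
Summed over consecutive members of the block, the left sides are at most $H(x_k,0)\le v_k$. Thus $\sum_i1/\ell_i\le145$ in every block.

By (8), for any $L\ge1$, the members of block $k$ with $\ell_i\ge L$ have total weight at most $145\epsilon2^{k+1}Le^{-L}$. This has two consequences.

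- For any universal constant $k_0$, the blocks $k<k_0$ have total weight $O(\epsilon)$.
- Over all blocks $k\ge1$, the members with $\ell_i>k$ have total weight $O(\epsilon)$.

We may therefore keep only the blocks $k\ge20$, and in them only the members with $\ell_i\le k$. At the cost of a factor $20$, we may also assume that all remaining block indices are congruent modulo $20$. We keep the values $x_k$ and $v_k$ unchanged.

*Step 2: The spammer.* To each remaining block assign the window of rounds $(m_k,n_k]$, where
$$m_k=\Big\lfloor\frac{k}{10v_k}\Big\rfloor,\qquad n_k=\Big\lceil\frac{48k}{v_k}\Big\rceil.$$
We have $m_kv_k\ge k/20$. For remaining indices $j<k$ we have $v_k/v_j\le4^{-19}$, so
$$n_jv_k\le j/200.\tag{10}$$
In particular, the windows are disjoint and ordered by their indices.

In window $k$, the spammer $Q$ plays $a_t=x_k\sigma_t/4$ until the sum of $Ia_t^2$ over that window reaches $1$. In all other rounds she plays $a_t=0$. Let $Y_k\le2$ be the final value of this sum. In window $k$ she inflicts the loss $\sum a_t\sigma_t=4Y_k/(Ix_k)\ge\epsilon2^kY_k$. Hence
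$$\sum_k2^k\,\mathbb E_QY_k\le1.\tag{11}$$

From now on, fix a remaining margin $\Delta=\Delta_i$ in block $k$. Write $m=m_k$, and note that $v_k/4\le v\le v_k$.

*Step 3: The rounds before the window.* We show that
$$D\,\mathbb E_\Delta\sum_{t\le m}\sigma_t\le C,\qquad-\mathbb E_\Delta\ln M_m\le mD+C.\tag{12}$$

Consider any spammer $Q'$ with $0\le a_t\le b/2$ and $\sum_{t\le n}Ia_t^2\le B$ on all histories. Let $N_t$ be the likelihood ratio of the honest worker to $Q'$. Then
$$\mathbb E_{Q'}[N_t^2\mid\text{past}]=N_{t-1}^2\Big(1+\mathbb E_0\frac{(\Delta+a_t)^2s^2}{1-a_ts}\Big)\le N_{t-1}^2e^{4v+4Ia_t^2}.$$
It follows that $\mathbb E_{Q'}N_n^2\le e^{4nv+4B}$. By the Cauchy–Schwarz inequality, every $Y\in[0,\bar y]$ determined by the first $n$ rounds satisfies
$$\mathbb E_\Delta Y\le\sqrt{\bar y\,\mathbb E_{Q'}Y}\;e^{2nv+2B}.\tag{13}$$

Apply (13) to the constant strategy $a_t=\Delta/2$, with $n=m$, $B=mv/4$ and $Y=v\sum_{t\le m}\sigma_t\le k/10$. The loss bound gives $\mathbb E_{Q'}Y\le2\epsilon I\Delta\le2^{1-k}$. Thus $\mathbb E_\Delta Y\le\sqrt{k2^{-k}}\,e^{k/4}\le C$. As $D\le v$, this is the first claim of (12).

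Next, apply (13) to $Q$ and to $Y_j$ for an earlier window $j<k$, with $n=n_j$. At most $j/20$ windows have index at most $j$, so we can take $B=j/10$. By (10) and (11),
$$\mathbb E_\Delta Y_j\le\sqrt{2^{1-j}}\,e^{0.21j}\le2e^{-j/10}.$$
Within window $j$, Cauchy–Schwarz gives $\sum I\Delta a_t\le\sqrt{n_jvY_j}\le\sqrt{jY_j}$. Lemma 1(e) now yields
$$-\mathbb E_\Delta\ln M_m=\sum_{t\le m}\mathbb E_\Delta K(\Delta,-a_t)\le mD+\sum_{j<k}\Big(\sqrt{j\,\mathbb E_\Delta Y_j}+2\,\mathbb E_\Delta Y_j\Big)\le mD+C.$$

*Step 4: Separating the members of a block.* Number the remaining members of block $k$ in increasing order. Define
$$L_i=\prod_{t\le m}(1+\Delta_is_t),\qquad\phi_i=\frac{L_i}{\sum_{i'}L_{i'}},$$
with $0/0=0$. Then $\sum_i\phi_i\le1$.

By (9) and Lemma 1(d), $H(\Delta_i,\Delta_{i'})\ge|i-i'|v_k/(144k)$. Since $mv_k\ge k/20$,
$$\mathbb E_\Delta\sqrt{L_{i'}/L_i}=\big(1-H(\Delta_i,\Delta_{i'})/2\big)^m\le e^{-|i-i'|/5760}.$$
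Using $1/\phi_i\le\big(\sum_{i'}\sqrt{L_{i'}/L_i}\big)^2$ and Jensen's inequality, we obtain
$$-\mathbb E_\Delta\ln\phi_i\le2\ln\sum_{j\in\mathbb Z}e^{-|j|/5760}\le C.\tag{14}$$

*Step 5: The rounds in the window.* For $\lambda>0$ and $t\ge m$, put $\Lambda_t=\lambda\phi_iM_t$. Let $\tau$ be the round in which the sum defining $Y_k$ reaches $1$, or $n_k$ if it never does. Sum Lemma 2 over $m<t\le\tau$, with $\eta=x_k/4\in[\Delta/4,\Delta/2]$, and apply (2):
$$\mathbb E_\Delta\ln(1+\Lambda_m)\le D\,\mathbb E_\Delta\sum_{t>m}(1-\sigma_t)+256\lambda\,\mathbb E_Q[\phi_iY_k]+\mathbb E_\Delta\ln(1+\Lambda_\tau).$$

By (12) and (14), the left side is at least $\ln\lambda-mD-C$. By (12) and $S\le R$, the first term on the right is at most $\ell_i-mD+C$.

For the last term, if $\tau<n_k$ then $Y_k\ge1$, and so $\ln(1+\Lambda_\tau)\le\Lambda_\tau Y_k$. If $\tau=n_k$, then $\ln(1+\Lambda_\tau)\le\sqrt{\lambda M_{n_k}}$. By (2), (3) and $n_kv\ge12k$, the last term is at most $\lambda\,\mathbb E_Q[\phi_iY_k]+\sqrt\lambda\,e^{-k}$.

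The terms $mD$ cancel. Hence, for a universal $C_2$,
$$\ln\lambda\le\ell_i+C_2+257\lambda\,\mathbb E_Q[\phi_iY_k]+\sqrt\lambda\,e^{-k}.$$
Choose $\ln\lambda=\ell_i+C_2+2$. If $k\ge C_2+2$, then $\ell_i\le k$ implies $\sqrt\lambda\,e^{-k}\le1$, and therefore
$$e^{-\ell_i}\le C\,\mathbb E_Q[\phi_iY_k].$$
By (8), (11) and $\sum_i\phi_i\le1$, the blocks with $k\ge C_2+2$ have total weight at most
$$C\epsilon\sum_k2^{k+1}\mathbb E_QY_k=O(\epsilon).$$
The other blocks have total weight $O(\epsilon)$ by Step 1. □

One consequence is that a requester gives up little by considering only CapBoost.

**Corollary 1.** *Consider any mechanism with loss at most $\epsilon$ and shortfall $S^*$. Some instance of CapBoost has loss at most $\epsilon$ and*
$$\bar S(\Delta)\le S^*(\Delta)+C/D(\Delta)\qquad\text{for all }\Delta\in(0,b].$$

*Proof.* Let $R=\max(S^*,1/D)$ on the set where $S^*$ is finite. By Theorem 4(ii), the initial reputation constructed in part (i) has loss bound at most $C_3\epsilon$, for a universal $C_3\ge1$. Divide this reputation by $C_3$. The bound of Theorem 2 grows by at most $\ln C_3/G(\Delta,\eta)\le2\ln C_3/D(\Delta)$. □

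Another is an exact criterion for how well one can treat workers who are barely above the threshold.

**Corollary 2.** *Let $\ell:(0,b/2]\to[1,\infty)$ be nonincreasing, and consider*
$$\int_0^{b/2}\frac{\sqrt{\ell(\Delta)}\,e^{-\ell(\Delta)}}{\Delta^2}\,d\Delta.$$
*If the integral converges, then for every $\epsilon>0$ some instance of CapBoost has loss at most $\epsilon$ and $D\bar S\le\ell$ at all sufficiently small margins. If it diverges, then every mechanism with finite loss has $DS>\ell$ at arbitrarily small margins.*

*Proof.* Let $R=\ell/D$. For $0\le\eta\le\Delta\le b/2$, both $P_\eta/P_0$ and $P_\Delta/P_0$ lie in $[1/2,3/2]$. Thus $K(\Delta,\eta)\asymp H(\Delta,\eta)\asymp I(\Delta-\eta)^2$. It follows that
$$|J(\Delta)|\asymp\frac{\Delta}{\sqrt{\ell(\Delta)}},\qquad w(\Delta)\asymp\frac{|J(\Delta)|\,\psi(\Delta)}{I\Delta^2},$$
where $\psi=\sqrt\ell\,e^{-\ell}$ is nondecreasing in $\Delta$.

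Put $b_k=2^{-k}b$ for $k\ge1$. The members of a packing that lie in $(b_{k+1},b_k]$ have intervals of total length at most $b_k$. Their weight is therefore $O(\psi(b_k)/(Ib_k))$.

Conversely, the intervals $J(\Delta)$ with $\Delta\in(b_{k+1},b_k]$ cover that range. By the Vitali covering lemma, finitely many disjoint ones have total length at least $b_k/C$. They form a packing of weight at least $\psi(b_{k+1})/(CIb_k)$. These intervals lie in $(b_{k+2},b_k]$, so packings for indices of equal parity can be combined.

By monotonicity, the integral converges exactly when $\sum_k\psi(b_k)/b_k$ does. In that case, the value of $\Pi$ for the restriction of $R$ to $(0,b_k]$ tends to $0$ as $k\to\infty$. Otherwise it is infinite for every $k$. Theorem 4 gives both claims. □

Taking $\ell(\Delta)=\ln\frac1\Delta+c\ln\ln\frac1\Delta$ near zero gives the threshold $c>3/2$ stated in the introduction. By Theorem 3, the term $\ln\frac1\Delta$ is needed even when the margin is known. The iterated logarithm is the cost of not knowing it.

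## Numerical Example

We evaluate the bounds on the crowd-sensing parameters of Radanovic and Faltings (2016): a uniform prior, $q=0.6$, $p_l=0.75$, $p_u=0.85$, $\rho_0=0.1$ and $\eta\approx0.019$. Their loss bound is about $27.6$. Their shortfall bound, for a worker just above $p_u$, is about $4\cdot10^7$ rounds.

Here $I\approx0.162$ and $D\approx8.1\cdot10^{-4}$. For the same loss bound, CapBoost starts from mass $y\approx0.445$ at the rate $\Delta=0.1$. Theorem 2 then guarantees a shortfall below $2600$ rounds, and the main term $U(y)/D$ of Theorem 3 is about $960$ rounds. These figures compare guarantees and are not simulation results.

## Conclusion

We have determined how much payment a scaling mechanism must withhold from good workers in order to limit its loss to strategic ones. CapBoost attains the optimum both for a known margin and for a whole profile of margins, and its guarantees cover good workers whose proficiency varies over time. The matching lower bounds hold for all mechanisms and use spammers who see only their published scales.

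Theorem 3 is exact only up to its $O(\delta)$ term, and the universal constant in Theorem 4(ii) is large and has not been optimized. Like the original model, ours takes the accuracy of the estimator as known and does not price the worker's effort. Extending the trade-off to workers who best-respond under effort costs remains open.

## References

Agrawal, S.; Ram, A.; and Ramdas, A. 2026. On stopping times of power-one sequential tests: Tight lower and upper bounds. arXiv:2504.19952.

Anderson, A., and Smith, L. 2013. Dynamic deception. *American Economic Review* 103(7):2811–2847.

Cutkosky, A., and Orabona, F. 2018. Black-box reductions for parameter-free online learning in Banach spaces. In *COLT*.

Even-Dar, E.; Kearns, M.; Mansour, Y.; and Wortman, J. 2008. Regret to the best vs. regret to the average. *Machine Learning* 72:21–37.

Farrell, R. H. 1964. Asymptotic behavior of expected sample size in certain one sided tests. *Annals of Mathematical Statistics* 35(1):36–72.

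Kapralov, M., and Panigrahy, R. 2011. Prediction strategies without loss. In *NIPS*.

Kelly, J. L. 1956. A new interpretation of information rate. *Bell System Technical Journal* 35:917–926.

Kolb, A., and Madsen, E. 2023. Under suspicion: Trust dynamics with secret undermining. *Review of Economic Studies* 90.

Koolen, W. M. 2013. The Pareto regret frontier. In *NIPS*.

Koolen, W. M., and van Erven, T. 2015. Second-order quantile methods for experts and combinatorial games. In *COLT*.

Koolen, W. M.; Grünwald, P.; and van Erven, T. 2016. Combining adversarial guarantees and stochastic fast rates in online learning. In *NIPS*.

Orabona, F. 2026. Optimal priors for betting tests with bounded payoffs: An exact expected-time characterization. arXiv:2610.25821.

Pollak, M. 1978. Optimality and almost optimality of mixture stopping rules. *Annals of Statistics* 6:910–916.

Radanovic, G., and Faltings, B. 2016. Learning to scale payments in crowdsourcing with PropeRBoost. In *HCOMP*.

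Resnick, P., and Sami, R. 2007. The influence limiter: Provably manipulation-resistant recommender systems. In *RecSys*.

Resnick, P., and Sami, R. 2008. The information cost of manipulation-resistance in recommender systems. In *RecSys*.

Robbins, H. 1970. Statistical methods related to the law of the iterated logarithm. *Annals of Mathematical Statistics* 41:1397–1409.

Robbins, H., and Siegmund, D. 1974. The expected sample size of some tests of power one. *Annals of Statistics* 2:415–436.

Sani, A.; Neu, G.; and Lazaric, A. 2014. Exploiting easy data in online optimization. In *NIPS*.

Zhang, Z., and Ramdas, A. 2026. Operationalizing Stein's method for online linear optimization: CLT-based optimal tradeoffs. arXiv:2602.06545.
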